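\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\amb}{amb}
\DeclareMathOperator{\sign}{sign}

\title[Ambiguity of liftings for multi-class classification]{The exact ambiguity of Tverberg-type liftings for multi-class classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{52A35, 14P10, 05D10, 68Q32}
\keywords{Support vector machine, Tverberg's theorem, polynomial separation}

\begin{document}

\begin{abstract}
Sarkaria's tensor construction allows a single half-space in a higher-dimensional space to classify $k$ sets of points in $\rr^d$, at the price of attaching up to $k-1$ labels to a point. We determine how much of this ambiguity remains when the tensor product may be replaced by any map to a finite-dimensional space. For pairwise separable classes the answer is exactly $\min\{\lceil k/2\rceil,2^{d-1}\}$. If no $\ell+1$ of the convex hulls have a common point and $k\ge \ell 2^d-1$, it is exactly $\ell 2^{d-1}$. The upper bound is attained by an explicit polynomial classifier whose degree depends neither on the margin nor on the number of points. The lower bound makes no continuity or measurability assumption on the map.
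\end{abstract}

\maketitle

\section{Introduction}

A support vector machine (SVM) classifies two sets of points with one half-space. For $k>2$ classes $A_1,\dots,A_k\subset\rr^d$ one usually combines many half-spaces. The one-versus-all model (1vA) uses one for each class, and the all-versus-all model (AvA) uses one for each pair; see \cite{DSS} for a comparison. We study how well a single half-space can do if it is allowed to live in a space of higher dimension.

Following a suggestion of Adams, Farnell, and Story \cite{AFS}, Sober\'on \cite{Sob} built such a classifier from the proof of Tverberg's theorem \cite{Tve} due to Sarkaria \cite{Sar} and B\'ar\'any and Onn \cite{BO}. In his model (TSVM), a point $x$ with label $i$ is sent to $(x,1)\otimes v_i$, where $v_1,\dots,v_k$ are the vertices of a regular simplex centered at the origin. One half-space then separates the lifted data from the origin. The resulting regions of $\rr^d$ contain their classes, but they overlap, and a point can receive as many as $k-1$ labels. To ask whether a better lifting could avoid this, we need a definition that covers every possible lifting.

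\begin{definition}
Let $1\le \ell<k$. Non-empty finite sets $A_1,\dots,A_k\subset\rr^d$ are \emph{$\ell$-separated} if no point lies in $\ell+1$ of their convex hulls.

A \emph{lifting} is any map $S:\rr^d\times[k]\to\rr^m$, with $m$ finite. An open half-space $H\subset\rr^m$ gives $x\in\rr^d$ the list of labels $\{i:S(x,i)\in H\}$. It \emph{fits} the data if $i$ is on the list of every $x\in A_i$. Its \emph{ambiguity} is the largest size of a list, over all $x\in\rr^d$.

We write $\amb(k,\ell,d)$ for the least integer $a$ for which there is a lifting such that every $\ell$-separated family is fitted by a half-space of ambiguity at most $a$.
\end{definition}

The case $\ell=1$ is the hypothesis of (AvA), and $\ell=k-1$ is the hypothesis of (TSVM). Running (1vA) after a finite-dimensional feature map $\phi$ corresponds to the lifting $(\phi(x),1)\otimes e_i$. Our main result is the following.

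\begin{theorem}\label{thm:main}
For all $d\ge1$ and $1\le\ell<k$,
\[
\min\Big\{\Big\lceil \frac k2\Big\rceil,\ \ell 2^{d-1}\Big\}\le \amb(k,\ell,d)\le
\min\Big\{k-\Big\lfloor \frac k{\ell+1}\Big\rfloor,\ \ell 2^{d-1}\Big\}.
\]
In particular, $\amb(k,1,d)=\min\{\lceil k/2\rceil,2^{d-1}\}$ for all $k$ and $d$, and $\amb(k,\ell,d)=\ell2^{d-1}$ whenever $k\ge \ell2^d-1$.
\end{theorem}

Thus the ambiguity need not grow with the number of classes. For pairwise separable classes in the plane, two labels per point always suffice. For $k\le 2^d$, on the other hand, no lifting improves on splitting the classes into pairs and separating each pair. The upper bound $\ell 2^{d-1}$ comes from a statement about polynomials.

\begin{theorem}\label{thm:poly}
There is an integer $D=D(k,d)$, bounded by a polynomial in $k$ for each fixed $d$, with the following property. For every $\ell$-separated family $A_1,\dots,A_k$ in $\rr^d$ there are polynomials $P_1,\dots,P_k$ of degree at most $D$ such that $P_i>0$ on $A_i$, and at most $\ell2^{d-1}$ of them are positive at any point of $\rr^d$.
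\end{theorem}

Table \ref{tab} compares the models for pairwise separable classes.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Model & Dimension $m$ & Ambiguity\\
\hline
(TSVM) & $(d+1)(k-1)$ & $\le k-1$\\
One SVM for each of $\lfloor k/2\rfloor$ pairs & $(d+1)k$ & $\le\lceil k/2\rceil$\\
Theorem \ref{thm:poly} & $k\binom{D+d}{d}$ & $\le 2^{d-1}$\\
Every lifting & any finite value & $\ge\min\{\lceil k/2\rceil,2^{d-1}\}$\\
\hline
\end{tabular}
\medskip
\caption{Classifying $k$ pairwise separable sets with one half-space.}\label{tab}
\end{table}

The essential requirement is that $m$ and $D$ do not depend on the data. If the degree may grow as the margin shrinks, polynomials can separate each of several pairwise separable classes from the rest. Quantitative results of this kind are due to Klivans and Servedio \cite{KS} and to Beygelzimer et al.\ \cite{BPS}. The closest earlier lower bounds concern the dimension needed to represent an intersection of two half-spaces by one half-space, as $d$ grows \cite{BMT,BJ}; see also \cite{HHP}. These works do not address the size of the lists.

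The number $2^d$ is familiar in real algebraic geometry. Near a corner of $2^d$ orthants there are points, one in each orthant, at which a given polynomial has the signs of a monomial. Such configurations are known as fans, and they show that the $d$ inequalities in the Br\"ocker--Scheiderer theorem are necessary \cite{ABR}. We take this idea from that theory, and for polynomial liftings it gives our lower bound at once. The work lies in showing that this is the only obstruction, and that no other lifting can evade it.

Sections \ref{sec:poly}--\ref{sec:construction} contain the upper bound. We replace the classes by polyhedra, subdivide $\rr^d$, and write down the polynomials. Sections \ref{sec:ramsey} and \ref{sec:signs} use the Graham--Rothschild theorem to show that every low-rank family of functions has the signs of polynomials around some line. Section \ref{sec:lower} deduces the lower bound.

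\section{From classes to polyhedra}\label{sec:poly}

We use the following form of Sarkaria's construction \cite[Section 3]{Sob}. The functions in it are $x\mapsto\langle w,(x,1)\otimes v_i\rangle$, where $w$ separates the lifted points from the origin.

\begin{lemma}\label{lem:sarkaria}
If the convex hulls of non-empty finite sets $A_1,\dots,A_q\subset\rr^d$ have no common point, there are $q$ affine functions with sum zero such that the $i$-th is positive on $A_i$.
\end{lemma}

Let $A_1,\dots,A_k$ be $\ell$-separated. Apply the lemma to $\lfloor k/(\ell+1)\rfloor$ disjoint groups of $\ell+1$ classes, and use the constant $1$ for the remaining classes. Every list then misses a label from each group. This proves $\amb(k,\ell,d)\le k-\lfloor k/(\ell+1)\rfloor$. The bound $\ell2^{d-1}$ follows from Theorem \ref{thm:poly} by taking $S(x,i)=\phi(x)\otimes e_i$, where $\phi$ lists the monomials of degree at most $D$.

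To prove Theorem \ref{thm:poly}, apply Lemma \ref{lem:sarkaria} to every set of at most $d+1$ classes whose hulls have no common point. Lower each function by a small constant, so that it remains positive on its class and vanishes at no data point. Let $C_i$ be the open polyhedron where all functions attached to class $i$ are positive. Then $A_i\subset C_i$, and by Helly's theorem no point lies in $\ell+1$ of the $C_i$.

List these functions as $f_1,\dots,f_n$, together with $d$ translated coordinate functions that vanish at no data point. Put $f_0=1$. Then $n\le (d+1)k^{d+1}+d$, and the $f_j$ span the affine functions.

A point is \emph{generic} if no $f_j$ vanishes at it, and a \emph{chamber} is a connected component of the set of generic points. Each chamber lies in at most $\ell$ of the $C_i$ and is disjoint from the others. Until the end of Section \ref{sec:construction}, a \emph{monomial} is a function $c\prod f_j^{\alpha_j}$ with $c\neq0$ and $\alpha_j\in\zz$. Its sign is constant on each chamber.

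\section{Zones and cells}\label{sec:cells}

A rational function of bounded degree can detect the sign of a monomial as long as its value is neither very small nor very large. In this section we isolate the parts of $\rr^d$ where $d$ independent signs escape detection. Put $\eta=1/(16d)$.

Let $B\subset\{0,\dots,n\}$ index a basis of the affine functions, and write $f_j=\sum_{b\in B}c_{jb}f_b$. A \emph{frame} is a pair $(B,\pi)$, where $\pi:\{0,\dots,n\}\to B$ satisfies $c_{j\pi(j)}\ne0$ and $\pi(j)\le j$ for all $j$. Then $\pi(j)$ is the smallest element of the fiber containing $j$, so the fibers of $\pi$ determine the frame. Also $0\in B$, and the other functions of the basis are affine coordinates $t_1,\dots,t_d$. The \emph{zone} of the frame is the set of points with $t_1\cdots t_d\neq0$ and
\[
|c_{jb}f_b|<\eta\,|c_{j\pi(j)}f_{\pi(j)}|\qquad\text{for all $j$ and all $b\in B\setminus\{\pi(j)\}$.}
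\]
On the zone, $f_j$ has the sign of $c_{j\pi(j)}f_{\pi(j)}$ and is within a factor of two of it. In particular, the zone consists of generic points.

\begin{lemma}\label{lem:disjoint}
The zones of different frames are disjoint.
\end{lemma}

\begin{proof}
Let $x$ lie in the zones of $(B,\pi)$ and $(B',\pi')$. Put $q_j=f_j/f_j(x)$, and let $\|\cdot\|_B$ be the $\ell_1$-norm in the basis $(q_b)_{b\in B}$. The coordinates of $q_j$ in this basis have sum $1$, and those with $b\ne\pi(j)$ are smaller in absolute value than $\eta$ times the remaining one. Hence $\|q_j-q_{\pi(j)}\|_B\le4d\eta=1/4$, and similarly for $B'$. In particular $\|\cdot\|_B\le\frac54\|\cdot\|_{B'}$.

If $\pi'(j)=\pi'(j')$, it follows that $\|q_j-q_{j'}\|_B\le5/8$. If $\pi(j)\neq\pi(j')$, this distance is at least $3/2$. By symmetry, $\pi$ and $\pi'$ have the same fibers.
\end{proof}

For each linear dependence $\sum c_jf_j=0$ of minimal support, we call the quotients $c_jf_j/(c_{j'}f_{j'})$ of two of its non-zero terms \emph{links}. For generic $x$, the \emph{link graph} at $x$ has vertices $0,\dots,n$. It joins $j$ to $j'$ if some link between them has absolute value in $[\eta,1/\eta]$ at $x$.

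\begin{lemma}\label{lem:link}
The link graph at $x$ has at most $d+1$ components. If it has exactly $d+1$, then $x$ lies in the zone of a frame whose fibers are these components.
\end{lemma}

\begin{proof}
Let $B$ consist of the smallest vertex of each component. A minimal dependence has at most $d+2$ terms, so its two largest terms at $x$ differ in size by a factor of at most $d+1$ and are joined. Therefore the functions indexed by $B$ are independent.

If $|B|=d+1$, they form a basis. For $j\notin B$, the expansion $f_j=\sum c_{jb}f_b$ is a minimal dependence. No two elements of $B$ are joined, so one term on the right exceeds all others by a factor greater than $1/\eta$. Its index $\pi(j)$ is then joined to $j$, and so it is the smallest vertex in the component of $j$.
\end{proof}

A \emph{flip} of a frame is a map that changes the signs of some of $t_1,\dots,t_d$.

\begin{lemma}\label{lem:cells}
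Each non-empty zone contains pairwise disjoint sets $Q$, called cells, whose number is bounded in terms of $d$ and which satisfy the following.
\begin{enumerate}
\item There is a set $E(Q)$ of between $1$ and $2d$ monomials in $t_1,\dots,t_d$, with exponents in $[-2,2]$, such that $Q$ is the set of generic points where $|g|<1$ for all $g\in E(Q)$.
\item There is a flip that changes the sign of every $g\in E(Q)$.
\item For every $x$ in the zone there is a cell $Q$ with $|g(x)|\le1$ for all $g\in E(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u_s=\log|t_s|$ and $u_0=0$. The zone is the preimage of an open polyhedron given by inequalities $u_s-u_{s'}<c$, and we need at most one for each ordered pair $(s,s')$. We cut any such polyhedron into open pieces whose closures cover it. Each piece will be given by between $1$ and $2d$ inequalities $\langle\alpha,u\rangle<c$ with $\alpha\in\{-2,\dots,2\}^d$, and will come with a vector $\iota\in\{0,1\}^d$ for which every $\langle\alpha,\iota\rangle$ is odd. Exponentiating gives the lemma.

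For $d=1$ take $\iota_1=1$, and cut at $0$ if the polyhedron is the whole line. For $d>1$, cut its projection to $\rr^{d-1}$ according to which lower bound on $u_d$ is largest and which upper bound is smallest. The parts are polyhedra of the same kind, and we cut them further by induction. Over a resulting piece, with vector $(\iota_1,\dots,\iota_{d-1})$, our polyhedron is described by
\[
u_a+c<u_d<u_b+c',
\]
where either bound may be missing. Put $\iota_0=0$. If a bound is missing or $\iota_a=\iota_b$, some value of $\iota_d$ gives the required parity to the bounds that are present. Otherwise, cut along $2u_d=u_a+u_b+c+c'$. The normal of this cut has odd product with $\iota$ for both values of $\iota_d$. Take $\iota_d=1-\iota_a$ in the lower half and $\iota_d=1-\iota_b$ in the upper half.
\end{proof}

\section{Construction of the polynomial classifier}\label{sec:construction}

For a cell $Q$ put $\omega_Q=\sum_{g\in E(Q)}g^2$. At generic points $\omega_Q>0$, and $\omega_Q\ge1$ outside $Q$. Put
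\[
\kappa=\ell2^d,\qquad \Lambda=\kappa^3+1,\qquad \delta=1/(\kappa\Lambda).
\]
Up to $\kappa$ classes meet a cell. Deep inside the cell we reduce this number to $\kappa/2$, using functions with sum zero as in Sarkaria's construction.

\begin{lemma}\label{lem:local}
For each cell $Q$ there are rational functions $h^Q_1,\dots,h^Q_k$, of degree bounded in terms of $d$, such that the following hold at generic points.
\begin{enumerate}
\item $h_i^Q\ge1$ on $C_i$, and also wherever $\omega_Q\ge1$.
\item Where $\omega_Q<\delta$, at most $\ell2^{d-1}$ of the $h_i^Q$ are positive.
\item Where $\omega_Q\ge\delta$, we have $|h_i^Q|\le C:=\Lambda+2\kappa^2/\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\omega=\omega_Q$, and let $\iota$ be the flip of $Q$. Index the orthants of $t_1,\dots,t_d$ by $\tau\in\{\pm1\}^d$. On the zone containing $Q$, each condition $f_j>0$ prescribes the sign of one coordinate, or holds always, or holds never. So $C_i$ meets the zone exactly in the orthants of a set $T_i\subset\{\pm1\}^d$ that is empty or a subcube. Each $\tau$ lies in at most $\ell$ of the $T_i$. We add dummy classes with $|T_i|=1$ until each $\tau$ lies in exactly $\ell$.

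Let $\sign_\tau g$ be the sign of $g$ on the orthant $\tau$, and put
\[
\gamma_\tau=\sum_{g\in E(Q)}(\sign_\tau g)\,g,\qquad \gamma_i=\sum_{\tau\in T_i}\gamma_\tau .
\]
Then $\gamma_{\iota\tau}=-\gamma_\tau$, and $|\gamma_i|\le2^d\sqrt{2d\omega}\le\kappa^2\sqrt\omega$. On a subcube, the sign of a monomial is either constant or balanced. Hence $\gamma_i\ge0$ on $C_i\cap Q$. If $|T_i|=1$, we even have $\gamma_i=\sum|g|\ge\sqrt\omega$ there.

Form a multigraph on the classes with $T_i\ne\emptyset$. For each pair $\{\tau,\iota\tau\}$, draw $\ell$ edges matching the classes that contain $\tau$ with those that contain $\iota\tau$. Loops are allowed. There are $\ell2^{d-1}$ edges, the degree of $i$ is $|T_i|$, and there are at most $\kappa$ vertices. The $\gamma_i$ have sum zero on each component.

In each component that is a tree, say with $q$ vertices, choose a leaf and give it the weight $c_i=-q$. Give its other vertices the weight $c_i=1$. Define
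\[
h_i^Q=\begin{cases}
2-1/\omega&\text{if $T_i=\emptyset$,}\\
1&\text{if the component of $i$ is not a tree,}\\
\Lambda+(\gamma_i+c_i\omega)/\omega^2&\text{if the component of $i$ is a tree.}
\end{cases}
\]

Property (3) is immediate. So is (1) in the first two cases, because $C_i$ misses $Q$ when $T_i=\emptyset$. In the third case, $\omega\ge1$ gives $h_i^Q\ge\Lambda-\kappa^2-\kappa\ge1$. At a point of $C_i$ with $\omega<1$, we have $h_i^Q\ge\Lambda$ unless $i$ is a chosen leaf. A chosen leaf has $|T_i|=1$, so $h_i^Q\ge\Lambda+(\sqrt\omega-\kappa\omega)/\omega^2$. This is at least $\Lambda$ if $\sqrt\omega\le1/\kappa$, and at least $\Lambda-\kappa^3=1$ otherwise.

Finally, let $\omega<\delta$. The classes with $T_i=\emptyset$ have $h_i^Q<0$. On a tree with $q$ vertices the $h_i^Q$ have sum $q\Lambda-1/\omega<0$, so at most $q-1$ are positive. Every other component has at least as many edges as vertices. The number of positive functions is therefore at most the number of edges, which proves (2).
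\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $G$ consist of all links, all elements of the sets $E(Q)$, and their negatives. Put $\rho=\min\{\eta,\sqrt{\delta/(2d)}\}$. We say that a generic point $x$ \emph{excludes} a chamber $Z$ if some $g\in G$ is positive on $Z$ and satisfies $-1/\rho\le g(x)\le-\rho$. For an integer $N$, define
\[
V_Z=\frac1{|G|}\sum_{\substack{g\in G\\ g>0\text{ on }Z}}\Big(1-\frac g{1+g^2}\Big)^N,
\qquad
V_i=\Big(\sum_{Z\subset C_i}\frac1{V_Z}\Big)^{-1}.
\]
These functions are positive at generic points. We have $V_Z<1$ on $Z$, so $V_i<1$ at the generic points of $C_i$. If $x$ excludes $Z$, then $V_Z(x)\ge(1+\rho/2)^N/|G|$. Let $s$ be the total number of cells. Choose $N$ so large that $V_i(x)>C^s$ whenever $x$ excludes every chamber in $C_i$, and put
\[
R_i=\prod_Qh_i^Q-V_i .
\]
By Lemma \ref{lem:local}(1), $R_i>0$ at the generic points of $C_i$, and in particular on $A_i$. We now count the positive $R_i$ at a generic point $x$.

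Suppose that $\omega_Q(x)<\delta$ for some $Q$. All cells are disjoint, by Lemmas \ref{lem:disjoint} and \ref{lem:cells}, so the factors coming from other cells are positive at $x$. Thus $R_i(x)>0$ implies $h_i^Q(x)>0$, which happens for at most $\ell2^{d-1}$ classes.

Suppose instead that $\omega_Q(x)\ge\delta$ for all $Q$. If $R_i(x)>0$, then $C_i$ contains a chamber that $x$ does not exclude. It is enough to show that there are at most $2^{d-1}$ such chambers. Such a chamber is determined by the set $J$ of indices $j$ for which its sign of $f_j$ differs from that of $f_j(x)$. The set $J$ is a union of components of the link graph, and $0\notin J$. If there are at most $d$ components, we are done.

Otherwise, by Lemmas \ref{lem:link} and \ref{lem:cells}, the point $x$ lies in a zone, the set $J$ is determined by the signs of $t_1,\dots,t_d$, and some cell $Q$ of this zone has $|g(x)|\le1$ for all $g\in E(Q)$. Since $\omega_Q(x)\ge\delta$, one of these monomials satisfies $\rho\le|g(x)|\le1$. Its sign on the chamber must agree with its sign at $x$. As $g$ has an odd exponent, this rules out half of the $2^d$ possibilities.

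Let $P_i$ be $R_i$ multiplied by the square of a denominator that does not vanish at generic points. Then $P_i$ and $R_i$ have the same sign at generic points. The set where more than $\ell2^{d-1}$ of the $P_i$ are positive is open and contains no generic point, so it is empty.

It remains to bound the degree. For fixed $d$, the numbers of bases, links and chambers are polynomial in $n$. For a given basis, the map $\pi$ of a non-empty zone is determined by a region of an arrangement of $O(n)$ hyperplanes in the coordinates $\log|t_s|$. Hence $s$ and $|G|$ are also polynomial in $n$. Since $C$ and $1/\rho$ are polynomially bounded in $\ell$, we may take $N$ polynomial in $k$. The same then holds for the degrees of the $P_i$.
\end{proof}

The half-space given by this proof is written down from the outputs of Lemma \ref{lem:sarkaria}. We do not claim that it has the largest margin in the lifted space.

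\section{Ramsey-theoretic tools}\label{sec:ramsey}

We turn to the lower bound. In this section and the next, $d=r+1\ge2$ and points are written as $x=(t,z)\in\rr\times\rr^r$. All lines have the form $y=\{z=at+b\}$, with direction $\theta=(1,a)$. We say that $x$ lies in \emph{orthant $\sigma\in\{\pm1\}^r$ of $y$} if $z-at-b$ has sign vector $\sigma$. A \emph{character} is a function $\chi(\sigma)=\prod_{i\in J}\sigma_i$ with $J\subset[r]$. We write $\one=(1,\dots,1)$.

\begin{definition}
Let $0<\eps<1$ be rational. A table of non-zero numbers $F_j(\sigma)$, with $j\in[p]$ and $\sigma\in\{\pm1\}^r$, is \emph{$\eps$-regular} if there are characters $\chi_1,\dots,\chi_p$ such that
\begin{itemize}
\item[(R1)] $\sign F_j(\sigma)=\chi_j(\sigma)\sign F_j(\one)$ for all $j$ and $\sigma$, and
\item[(R2)] $|F_j(\one)/F_{j'}(\one)|\notin[\eps,1/\eps]$ whenever $\chi_j\ne\chi_{j'}$.
\end{itemize}
\end{definition}

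\begin{proposition}\label{prop:finite}
Given $r,m,p,\eps$, there are a finite set $\mathcal X$ of points and a finite set $\mathcal Y$ of lines with the following property. Let $u:\mathcal X\to\rr^m$ and $v_1,\dots,v_p:\mathcal Y\to\rr^m$ be any maps for which no product $\langle u(x),v_j(y)\rangle$ vanishes. Then there are $y\in\mathcal Y$ and points $x_\sigma\in\mathcal X$, with $x_\sigma$ in orthant $\sigma$ of $y$, such that the table $\langle u(x_\sigma),v_j(y)\rangle$ is $\eps$-regular.
\end{proposition}

The proof is completed in Section \ref{sec:signs}. We first show that a counterexample could be made highly symmetric.

Fix a finite set $\Theta$ of directions and a finite alphabet $\cA\subset\rr^d$ containing $0$. Two letters are \emph{congruent modulo $\theta$} if they differ by a real multiple of $\theta$. An \emph{array of length $n$} over an ordered field is a family of non-zero elements
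\[
F_{j\theta}(w,i)=\langle u(w),v_{j\theta}(w_1,\dots,w_{i-1})\rangle,
\qquad j\in[p],\ \theta\in\Theta,\ w\in\cA^n,\ i\in[n],
\]
where the vectors have $m$ coordinates and $v_{j\theta}$ depends on its letters only modulo $\theta$.

A \emph{$q$-parameter word} $W$ is a word in letters of $\cA$ and variables $\xi_1,\dots,\xi_q$, in which all variables occur and their first occurrences are at positions $i_1<\dots<i_q$. Substituting a word $w$ of length $q$ for the variables gives $W(w)$. If $W$ has length $n$, the formula $F^W_{j\theta}(w,l)=F_{j\theta}(W(w),i_l)$ defines an array of length $q$. These operations compose: $(F^U)^W=F^{U(W)}$.

\begin{theorem}[Graham and Rothschild \cite{GR}]\label{thm:GR}
Given $\cA$, integers $q\le n$, and a number of colors, there is $\nu$ with the following property. For every coloring of the $q$-parameter words of length $\nu$, there is an $n$-parameter word $U$ of length $\nu$ such that the words $U(W)$, where $W$ is a $q$-parameter word of length $n$, all have the same color.
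\end{theorem}

Let $K$ be an ultrapower of $\rr$ by a non-principal ultrafilter on $\mathbb N$. Every element of this ordered field has a standard part in $\rr\cup\{\infty\}$. We write $\alpha\approx\beta$ if $\alpha/\beta$ has standard part $1$, and $\alpha\lesssim\beta$ if $\alpha/\beta$ is finite. We write $o(1)$ for an infinitesimal.

An array $F$ of length $n$ over $K$ is \emph{homogeneous} if, for each $q\le n$, the sign of any polynomial with rational coefficients in the entries of $F^W$ is the same for all $q$-parameter words $W$. The standard part of a quotient of products of entries is then also independent of $W$.

\begin{lemma}\label{lem:homogeneous}
Suppose that Proposition \ref{prop:finite} fails for $r,m,p,\eps$. Then for all $\Theta,\cA,n$ there is a homogeneous array of length $n$ with the following property. If words $w^\sigma$ differ only at position $i$, and $w^\sigma_i=(0,s_\sigma)$ for some $s_\sigma\in\zz^r$ with sign vector $\sigma$, then for no $\theta$ is the table $F_{j\theta}(w^\sigma,i)$ $\eps$-regular.
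\end{lemma}

\begin{proof}
For a small $\lambda>0$, associate to each $w\in\cA^\nu$ the point $\sum_l\lambda^lw_l$, and the lines through $\sum_{l<i}\lambda^lw_l$ with directions in $\Theta$, for $i\in[\nu]$. If $w_i=(0,s_\sigma)$, the point lies in orthant $\sigma$ of the lines with index $i$. A counterexample on these points and lines gives a real array $F$ of length $\nu$. Every $F^U$ has the stated property, since the words $U(w^\sigma)$ agree before the first occurrence of $\xi_i$ and have the letter $(0,s_\sigma)$ there.

Enumerate the rational polynomials, and color a parameter word $W$ by the signs of the first $e$ of them on $F^W$. Applying Theorem \ref{thm:GR} once for each $q\le n$, with $\nu$ large, gives a real array of length $n$ that is homogeneous for these polynomials. The ultraproduct of these arrays over $e$ is the array we want.
\end{proof}

From now on $F$ is homogeneous, and $n$ is large in terms of $|\cA|$, $d$ and $m$.

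\begin{lemma}\label{lem:three}
Let $l\notin\{i,i'\}$. Changing $w_l$ from $b$ to $b'$ multiplies the quotient $F_{j\theta}(w,i)/F_{j'\theta'}(w,i')$ by a factor with standard part $0$, $1$ or $\infty$. This standard part depends only on $j,\theta,j',\theta'$, the letters $w_i,w_{i'},b,b'$, and the relative order of $i,i',l$.
\end{lemma}

\begin{proof}
The second claim is homogeneity for words with variables at $i,i',l$. A variable may also occupy two adjacent positions, so changing two letters gives the same standard part $c$ as changing one. If $c$ is finite, this says $c=c^2$.
\end{proof}

\begin{lemma}\label{lem:independent}
For $0\le a<a'\le m$, let $I_{aa'}$ be pairwise disjoint sets of $(m+1)^2$ positions, and let $b_{aa'},b'_{aa'}$ be letters. Consider the words that use only $b_{aa'},b'_{aa'}$ on each $I_{aa'}$ and are fixed elsewhere. Let $\varphi_0,\dots,\varphi_m$ be nowhere-zero $K$-valued functions of these words. Suppose that changing one letter in $I_{aa'}$ from $b_{aa'}$ to $b'_{aa'}$ always multiplies $\varphi_{a'}/\varphi_a$ by an infinite factor. Then $\varphi_0,\dots,\varphi_m$ are linearly independent.
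\end{lemma}

\begin{proof}
Consider a non-trivial combination $\sum c_a\varphi_a$. Independently for each pair, put $b'_{aa'}$ on a uniformly random initial segment of $I_{aa'}$ and $b_{aa'}$ on the rest. If $c_ac_{a'}\ne0$ and the other choices are fixed, at most one segment makes $c_{a'}\varphi_{a'}/(c_a\varphi_a)$ neither infinite nor infinitesimal. By the union bound, there is a word at which this happens for no pair. At that word one term is infinitely larger than all others, so the sum is not zero.
\end{proof}

The next lemma is where we use that a line is unchanged by translation along itself.

\begin{lemma}\label{lem:transport}
Let $i<i'$, and put $\Phi(w)=F_{j\theta}(w,i')/F_{j\theta}(w,i)$. Suppose that $w_i=w_{i'}$, and that $w'$ is obtained from $w$ by replacing letters after position $i$ by letters congruent to them modulo $\theta$. Then $\Phi(w')\approx\Phi(w)$.
\end{lemma}

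\begin{proof}
Put $h=w_i$, and choose positions $i_0<\dots<i_m$ far from each other and from the end of the word. On a set of words that are letterwise congruent modulo $\theta$, each function $\varphi_a=F_{j\theta}(\cdot,i_a)$ is the product of $u(\cdot)$ with a fixed vector. So $\varphi_0,\dots,\varphi_m$ are linearly dependent on any such set.

First consider a single change at a position $l\ne i'$. If its factor does not have standard part $1$, then by Lemma \ref{lem:three} this change or its reverse has an infinite factor. Put $h$ at every $i_a$. Place $I_{aa'}$ between $i_a$ and $i_{a+1}$ if $l<i'$, and after $i_m$ if $l>i'$. Lemma \ref{lem:independent} now makes the $\varphi_a$ independent, a contradiction.

Next consider a change from $h$ to $h'$ at position $i'$. By homogeneity, the standard part $c$ of its factor depends neither on $i,i'$ nor on the letters at other positions. Let $w^0=hh\cdots h$, and let $w^a$ have $h'$ at $i_a$ and $h$ elsewhere. Put $\Phi_a=\varphi_a/\varphi_0$, and consider the matrix
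\[
\big(\Phi_{a'}(w^a)/\Phi_{a'}(w^0)-1\big)_{a,a'\in[m]}.
\]
Its off-diagonal entries are infinitesimal by the previous paragraph. If $c\ne1$, its diagonal entries are not, so it is invertible. Then $1,\Phi_1,\dots,\Phi_m$ are independent on $w^0,\dots,w^m$, again a contradiction.

The lemma follows by making the changes one at a time, with position $i'$ last.
\end{proof}

\section{Sign patterns around a line}\label{sec:signs}

Let $\zeta$ be a word that lists each letter once, and let $i(h)$ be the position of $h$ in it. We call the functions
\[
\psi_{j\theta h}(w)=F_{j\theta}(\zeta w,i(h)),\qquad w\in\cA^{n-|\cA|},
\]
\emph{references}. They span a space of dimension at most $m$, and each has constant sign by homogeneity. Two references are \emph{equivalent} if their quotient is constant up to $\approx$. For inequivalent references, Lemma \ref{lem:three} gives a change of letter that always multiplies the quotient by an infinite factor. By Lemma \ref{lem:independent} there are at most $m$ equivalence classes. Choose a representative $\psi_c$ of each class $c$.

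We pad short words with zeros, and put
\[
\varphi_{j\theta}(b,h)=F_{j\theta}(\zeta\,b\,h\,0\cdots0,\ |\cA|+2).
\]
A \emph{$\theta$-ridge function} on a set is a function that takes equal values at points congruent modulo $\theta$. We call $H\subset\cA$ \emph{connected} if, for every basis of $\rr^d$ contained in $\Theta$, any two points of $H$ are joined by a path with vertices in $\cA$ and $d$ steps, each a multiple of a vector of that basis.

\begin{lemma}\label{lem:ridge}
Let $H\subset\cA$ be non-empty and connected. For every $j$ and every $\theta\in\Theta$ outside a union of at most $m^2$ proper linear subspaces, there are a class $c$, a non-zero $\gamma\in K$, and a real $\theta$-ridge function $f_{j\theta}\not\equiv0$ on $H$ such that
\[
\varphi_{j\theta}(0,h)=\gamma\,\psi_c(0,h)\,\big(f_{j\theta}(h)+o(1)\big)\qquad\text{for all }h\in H.
\]
The functions $f_{j\theta}$ span a real space of dimension at most $m^2$.
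\end{lemma}

\begin{proof}
For two classes $c,c'$, consider $q=|\psi_c/\psi_{c'}|$. We call $q$ \emph{tame} if $q(0,\cdot)$ is constant on $H$ up to $\approx$. Otherwise, denote by $+$ and $-$ letters of $H$ at which $q(0,\cdot)$ is largest and smallest. By Lemma \ref{lem:three}, changing $-$ to $+$ at any position multiplies $q$ by an infinite factor. We call $\theta$ \emph{slow} for $q$ if
\[
q(b',-)\lesssim q(b,+)\qquad\text{for all letters $b,b'$ congruent modulo $\theta$.}
\]

We claim that the slow directions do not span $\rr^d$. (This reflects the lexicographic nature of canonical orders on words \cite{NPRV}.) If they did, there would be a path $b_0=-,b_1,\dots,b_d=+$ with slow steps. By homogeneity,
\[
q(b_d,-,-,\dots,-)\lesssim q(b_{d-1},+,-,\dots,-)\lesssim\dots\lesssim q(b_0,+,+,\dots,+).
\]
By homogeneity again, $q(W(+,-))\lesssim q(W(-,+))$ for every $2$-parameter word $W$. The words $(\xi_1,\xi_2,\xi_1)$ and $(-,\xi_1,\xi_2)$ give
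\[
q(+,-,+)\lesssim q(-,+,-)\lesssim q(-,-,+),
\]
which is impossible. This proves the claim.

Now let $\theta$ be slow for no $q$. Choose a letter $\hat h$ in each congruence class modulo $\theta$, and for $h$ congruent to $\hat h$ let $c(h)$ be the class of $\psi_{j\theta\hat h}$. Put
\[
\Gamma(b,h)=\varphi_{j\theta}(b,h)/\psi_{c(h)}(b,h).
\]
By Lemma \ref{lem:transport}, up to $\approx$ the value $\Gamma(b,h)$ depends on $b$ and $h$ only modulo $\theta$.

Fix $h_0\in H$, and let $h_1\in H$ maximize $|\psi_{c(h)}(0,h_0)\Gamma(0,h)|$. Put $c=c(h_1)$ and $\gamma=\Gamma(0,h_1)$. For $h\in H$ we have
\begin{equation}\label{eq:quotient}
\frac{\varphi_{j\theta}(0,h)}{\gamma\,\psi_c(0,h)}=\frac{\psi_{c(h)}(0,h)\,\Gamma(0,h)}{\psi_c(0,h)\,\Gamma(0,h_1)}.
\end{equation}
Let $q=|\psi_c/\psi_{c(h)}|$. If $q$ is tame, we may replace the argument $(0,h)$ of both references by $(0,h_0)$. The standard part of \eqref{eq:quotient} then lies in $[-1,1]$ and depends only on $h$ modulo $\theta$.

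If $q$ is not tame, we show that \eqref{eq:quotient} is infinitesimal. Put
\[
E(b,h')=q(b,h')\,|\Gamma(b,h_1)/\Gamma(b,h)|.
\]
Then $E(0,+)\ge E(0,h_0)\ge1$. If \eqref{eq:quotient} were not infinitesimal, $E(0,-)\le E(0,h)$ would be finite. Apply homogeneity to the parameter words that have variables at the positions of $\zeta$ and $h'$, and have $b$ as a constant letter. We get that for every $b$, the value $E(b,+)$ is not infinitesimal and $E(b,-)$ is finite. For congruent $b,b'$, the quotient $q(b',-)/q(b,+)\approx E(b',-)/E(b,+)$ is then finite. So $\theta$ is slow, a contradiction.

The standard part $f_{j\theta}$ of \eqref{eq:quotient} is therefore a $\theta$-ridge function, and $f_{j\theta}(h_1)=1$. For a fixed $c$, the functions \eqref{eq:quotient} lie in a $K$-space of dimension at most $m$. Vanishing minors still vanish after taking standard parts. Since there are at most $m$ classes, the last claim follows.
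\end{proof}

Linear relations among ridge functions force polynomial behavior, by the classical method of finite differences; see \cite{Pin}. We need a version on a finite grid in which the polynomial is not zero. Here $e_1,\dots,e_r$ are the coordinate vectors of the variable $z$.

\begin{lemma}\label{lem:differences}
Fix positive integers $N,L,D$. For every large $R$ and every ball $G\subset\zz^d$ about the origin that is large enough in terms of $R$, the following holds. Let $\theta\in\{1\}\times[N]^r$, and let $f\not\equiv0$ be a real $\theta$-ridge function on $G$. Suppose that for each $i\in[r]$, the function $f$ is a sum of at most $D$ ridge functions with directions $\theta+\beta e_i$, where $\beta\in\zz$ and $0<|\beta|<L$. Then on the points of $[-R,R]^r$ in some coset of $L!\,\zz^r$, the function $f(0,\cdot)$ agrees with a non-zero polynomial of degree less than $D$ in each variable.
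\end{lemma}

\begin{proof}
Denote the directions for index $i$ by $\theta_{il}=\theta+\beta_{il}e_i$, $l\in[D]$, repeating some if necessary. For all integers $n_1,\dots,n_D$ we have
\begin{equation}\label{eq:differences}
\sum_{J\subset[D]}(-1)^{|J|}f\Big(x+\sum_{l\in J}n_l\theta_{il}\Big)=0,
\end{equation}
provided that all these points lie in $G$.

Let $x=(t,z)$ have the smallest Euclidean norm among the points with $f(x)\ne0$. Then $\|x\pm\theta\|\ge\|x\|$, so $|\langle x,\theta\rangle|\le\|\theta\|^2/2$. Suppose that $\|x\|$ is large in terms of $N,L,D,r$. Then some $|z_i|$ is large, and so is the absolute value of each $\langle x,\theta_{il}\rangle=\langle x,\theta\rangle+\beta_{il}z_i$. Choose $n_l=\pm1$ with $\langle x,n_l\theta_{il}\rangle<0$. All points in \eqref{eq:differences} other than $x$ then have smaller norm, which gives $f(x)=0$, a contradiction. So $\|x\|$ is bounded independently of $G$. Moving along $\theta$, we find $s_0\in[-R,R]^r$ with $f(0,s_0)\ne0$.

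Now take $n_l=L!/\beta_{il}$ in \eqref{eq:differences}, and use that $f$ is a $\theta$-ridge function. If $G$ is large, the $D$-th difference of $f(0,\cdot)$ with step $L!\,e_i$ vanishes on $[-R,R]^r$ for each $i$. The coset of $s_0$ is the one we want.
\end{proof}

\begin{lemma}\label{lem:candidates}
Given $r,p,D,M,\eps$, there is $R$ with the following property. Let $P_1,\dots,P_p$ be non-zero polynomials on $\rr^r$ of degree less than $D$ in each variable, and fix a coset of $M\zz^r$. Then there are characters $\chi_j$, and points $s^i_\sigma\in[-R,R]^r$ of the coset with sign vector $\sigma$, for $i\in[p^2]$, such that
\begin{enumerate}
\item $\sign P_j(s^i_\sigma)=\chi_j(\sigma)\sign P_j(s^i_\one)\ne0$, and
\item if $\chi_j\ne\chi_{j'}$, the values of $|P_j/P_{j'}|$ at any two of the points $s^i_\one$ differ by a factor greater than $\eps^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
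Take a point of the coset nearest to $(\sigma_1T,\sigma_2T^D,\dots,\sigma_rT^{D^{r-1}})$. As $T\to\infty$, different monomials grow like different powers of $T$. Each $P_j$ is therefore asymptotic to one of its terms, whose exponents define $\chi_j$. Widely spaced values $T_1,\dots,T_{p^2}$ give (1) and (2). These conditions are open in the coefficients and unchanged by rescaling the $P_j$. Since there are finitely many cosets, compactness gives a uniform $R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Suppose that the proposition fails. Put $D=m^2$ and $M_0=1$, and for $j\in[p]$ put
\[
L_j=2pdm^2M_{j-1}^r,\qquad M_j=M_{j-1}\,L_j!\,.
\]
Let $N=M_p$ and $\Theta=\{1\}\times[N]^r$. Choose $R$ large enough for Lemma \ref{lem:candidates} with $M=M_p$. Enlarging $R$ if necessary, choose a ball $G$ for which Lemma \ref{lem:differences} holds with $R+1$ and with each $L_j$. Consider the sets
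\[
H_{j,\varrho}=(0,\varrho)+M_{j-1}G,\qquad j\in[p],\quad\varrho\in\{0,\dots,M_{j-1}-1\}^r.
\]
Let $\cA$ be a finite alphabet that contains $0$ and in which all these sets are connected. Take the array given by Lemma \ref{lem:homogeneous}.

Fix $j$ and $\varrho$, and apply Lemma \ref{lem:ridge} to $H_{j,\varrho}$. A proper subspace contains at most $N^{r-1}$ directions of $\Theta$, so we discard at most a fraction $m^2/N$ of them. Next, cut every axis-parallel line of $[N]^r$ into blocks of $L_j$ consecutive points. In each block, choose a basis from among the functions $f_{j\theta}$ that are defined, and discard its at most $m^2$ directions. Altogether we have discarded a fraction at most $m^2/N+rm^2/L_j\le dm^2/L_j$. For each remaining $\theta$, the function $f_{j\theta}$, regarded as a function on $G$, satisfies the hypotheses of Lemma \ref{lem:differences}.

Summed over all $j$ and $\varrho$, the discarded fraction is at most $1/2$. Fix a direction $\theta$ that is never discarded. Starting from $\zz^r$, apply Lemma \ref{lem:differences} for $j=1,\dots,p$ in turn, each time inside the coset found in the previous step. We obtain a coset of $M_p\zz^r$ and non-zero polynomials $P_j$ such that
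\[
\varphi_{j\theta}(0,h)=\gamma_j\,\psi_{c_j}(0,h)\,\big(P_j(s)+o(1)\big)
\]
for all $j$ and all $h=(0,s)$ with $s\in[-R,R]^r$ in this coset.

Take the points $s^i_\sigma$ of Lemma \ref{lem:candidates}. Since references have constant sign, each of the $p^2$ tables $\varphi_{j\theta}(0,(0,s^i_\sigma))$ satisfies (R1). Suppose that $\chi_j\neq\chi_{j'}$. When we pass from one $s^i_\one$ to another, $\psi_{c_j}/\psi_{c_{j'}}$ changes by a factor with standard part $0$, $1$ or $\infty$. By Lemma \ref{lem:candidates}(2), the quotient $|\varphi_{j\theta}/\varphi_{j'\theta}|$ changes by a factor outside $[\eps^2,\eps^{-2}]$. So the pair $j,j'$ violates (R2) in at most one table. There are fewer than $p^2$ pairs, and hence some table is $\eps$-regular. This contradicts Lemma \ref{lem:homogeneous}.
\end{proof}

\section{Unavoidable ambiguity}\label{sec:lower}

We now prove the lower bound in Theorem \ref{thm:main}. Letting $\ell$ classes share a point shows that $\amb(k,\ell,d)\ge\ell$, which settles $d=1$. Let $d=r+1\ge2$. Proposition \ref{prop:finite} controls only $d-1$ signs. The last one comes from the fact that the same lifting must serve for all data sets.

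Fix a lifting $S$, and let $V$ be the span of the constants and the coordinates of the maps $S(\cdot,i)$. Among all pairs consisting of an open ball $\Omega$ and a dense subset $X\subset\Omega$, choose one for which the restriction of $V$ to $X$ has the smallest dimension. We replace $V$ by this restriction, denote its dimension by $m$, and fix a norm on it. By minimality, the zero set of each non-zero $F\in V$ is nowhere dense. After a change of coordinates, $\Omega\supset[-3,3]^d$.

\begin{lemma}\label{lem:line}
There is a line $y=\{z=at+b\}$ with $a,b\in[-1,1]^r$ that has the following property. For all $p$, all unit vectors $F_1,\dots,F_p\in V$, all $\eps$, and all open intervals $I\subset(0,1)$, there are points $x_\sigma\in X$, with first coordinate in $I$ and with $x_\sigma$ in orthant $\sigma$ of $y$, such that the table $F_j(x_\sigma)$ is $\eps$-regular.
\end{lemma}

\begin{proof}
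Fix $p$, $\eps$, and an interval $I$ with rational endpoints. Call $(a,b)$ \emph{bad} if the conclusion fails for some $F_1,\dots,F_p$. The conclusion is an open condition on $(a,b,F_1,\dots,F_p)$, and the unit sphere of $V$ is compact. So the bad set is closed. By Baire's theorem, it suffices to show that it has no interior point.

Suppose that $(a_0,b_0)$ is one, and choose $t_0\in I$. Apply the map
\[
(t,z)\mapsto\big(t_0+\beta t,\ a_0(t_0+\beta t)+b_0+\beta^2z\big)
\]
to the sets $\mathcal X,\mathcal Y$ of Proposition \ref{prop:finite}. It preserves orthants. For small $\beta>0$, it makes every line of $\mathcal Y$ bad and sends $\mathcal X$ into $\Omega\cap\{t\in I\}$.

For each $y\in\mathcal Y$, let $v_1(y),\dots,v_p(y)\in V$ be functions that witness this. Replace each $x\in\mathcal X$ by a nearby point $x'\in X$ at which none of these functions vanishes. We take $x'$ so close to $x$ that it remains in $\{t\in I\}$ and in every orthant of a line of $\mathcal Y$ that contains $x$. Let $u(x)\in V^*$ be evaluation at $x'$. Proposition \ref{prop:finite} now gives a contradiction.
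\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Suppose that, for the lifting $S$, every $\ell$-separated family is fitted with ambiguity at most $A$. Put $k'=\min\{k,\ell2^d\}$. We must show that $A\ge k'/2$.

Let $y$ be the line of Lemma \ref{lem:line}. Assign to each $i\in[k']$ a pair $(\sigma^i,\tau^i)\in\{\pm1\}^r\times\{\pm1\}$, using each pair at most $\ell$ times. For $c\in(0,1)$, let $O_i(c)$ be the set of points of $X$ that lie in orthant $\sigma^i$ of $y$ and have $\sign(t-c)=\tau^i$.

Any non-empty finite sets $A_i\subset O_i(c)$, together with $k-k'$ distinct singletons outside $\Omega$, are $\ell$-separated. A half-space fitting them with ambiguity at most $A$ gives non-zero functions in $V$, which we normalize. Letting the $A_i$ grow and using compactness, we obtain unit vectors $F_{1,c},\dots,F_{k',c}\in V$ such that
\begin{equation}\label{eq:limit}
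F_{i,c}\ge0\text{ on }O_i(c),\qquad |\{i:F_{i,c}(x)>0\}|\le A\text{ for all }x\in X.
\end{equation}

Choose many disjoint intervals $I_1,\dots,I_n\subset(0,1)$ in increasing order, and points $c_l\in I_l$. Write $F_{il}=F_{i,c_l}$. For each $i$ and each $m+1$ of the functions $F_{il}$, fix a non-trivial linear dependence. Choose $\eps$ so small that in each of these dependences, every non-zero coefficient exceeds in absolute value $\eps$ times the sum of the absolute values of all coefficients. For each $l'$, apply Lemma \ref{lem:line} to $I_{l'}$ and to all the functions $F_{il}$. We obtain points $x^{l'}_\sigma$, and a character $\chi_i(l,l')$ for each $F_{il}$.

Color each triple $l_1<l_2<l_3$ by recording, for every $i$, the characters $\chi_i(l_1,l_2)$ and $\chi_i(l_3,l_2)$, and whether $|F_{il_1}|<|F_{il_3}|$ at $x^{l_2}_\one$. The number of colors depends only on $k'$ and $r$. So, for $n$ large, Ramsey's theorem gives $2m+3$ indices all of whose triples have the same color. Renumber them $1,\dots,2m+3$, and denote the two recorded characters by $\chi_i^+$ and $\chi_i^-$.

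We claim that $\chi_i^+=\chi_i^-$. Suppose not. By (R2), either $|F_{il_1}|<\eps|F_{il_3}|$ at $x^{l_2}_\one$ for every triple, or $|F_{il_3}|<\eps|F_{il_1}|$ at $x^{l_2}_\one$ for every triple. Consider the dependence among $F_{i1},F_{i3},\dots,F_{i,2m+1}$, which has at least two non-zero coefficients. In the first case, let $l$ be the last index with a non-zero coefficient, and evaluate at $x^{l-1}_\one$. In the second case, let $l$ be the first such index, and evaluate at $x^{l+1}_\one$. In both cases the term of index $l$ outweighs all the others together, a contradiction.

Finally, consider the functions $F_{i3}$ at the $2^d$ points $x^2_\sigma$ and $x^4_\sigma$. These two groups of points lie on opposite sides of $t=c_3$. The function $F_{i3}$ vanishes at none of them, and it has the same character on both groups. If this character is not constant, $F_{i3}$ is positive on exactly half of each group. If it is constant, then by \eqref{eq:limit} the function $F_{i3}$ is positive on the whole group that meets $O_i(c_3)$. Either way, $F_{i3}$ is positive on at least half of the $2^d$ points. Some point therefore has at least $k'/2$ positive functions, and \eqref{eq:limit} gives $A\ge k'/2$.
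\end{proof}

For $\ell\ge2$ and $k<\ell2^d-1$, the two bounds in Theorem \ref{thm:main} differ by a factor of at most two, and we have not determined the exact value in general.

\end{document}
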